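# Affine Minimax Estimators beyond Elliptical Distributions in Wasserstein Distributionally Robust Mean Square Error Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sandwich theorem of Nguyen, Shafieezadeh-Abadeh, Kuhn and Mohajerin Esfahani certifies that an affine estimator is minimax when the signal and noise distributions range over two Wasserstein balls. It requires a normal nominal distribution or, if signal and noise are merely uncorrelated, an elliptical one. We replace this assumption with a necessary and sufficient condition for arbitrary nominal marginals with positive definite covariance matrices. We then show that the condition holds far beyond the elliptical class. For regular marginals with tails of exponential-power type, the theorem holds in the uncorrelated model at all sufficiently low signal-to-noise ratios if the two tail exponents agree, and it never holds if they differ. For Gaussian-smoothed sub-Gaussian marginals, which include all finite mixtures of non-degenerate normal distributions, we give explicit thresholds that do not depend on the dimension. The optimality is exact, the admissible radii are those of the normal case, and the estimator is computed by the same convex program.

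## 1. Introduction

A statistician observes
$$y=Hx+w$$
and wants to recover the signal $x\in\mathbb R^n$ in the presence of the noise $w\in\mathbb R^m$. The matrix $H\neq0$ is known. Let $\mathcal F$ be the family of measurable estimators $\psi:\mathbb R^m\to\mathbb R^n$ of at most linear growth, and let $\mathcal A\subseteq\mathcal F$ contain the affine ones. Under a joint distribution $\mathbb Q$ of $(x,w)$, the estimator $\psi$ has average risk
$$\mathcal R(\psi,\mathbb Q)=\mathbb E_{\mathbb Q}\,|x-\psi(Hx+w)|^2 .$$

The statistician is given nominal marginals $\widehat{\mathbb P}_x$ and $\widehat{\mathbb P}_w$ and radii $\rho_x,\rho_w\ge0$. We assume throughout that the nominal covariance matrices $\widehat\Sigma_x$ and $\widehat\Sigma_w$ exist and are positive definite. After a translation, the nominal means vanish. Write $\mathbb W$ for the type-2 Wasserstein distance, and let $\mathbb D$ be the set of all $\mathbb Q$ whose marginals satisfy $\mathbb W(\mathbb Q_z,\widehat{\mathbb P}_z)\le\rho_z$ for $z\in\{x,w\}$. Three ambiguity sets are in use:
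$$
\begin{aligned}
\mathbb B_{\rm ind}&=\{\mathbb Q\in\mathbb D:\ \mathbb Q=\mathbb Q_x\times\mathbb Q_w\},\\
\mathbb B_{\rm unc}&=\{\mathbb Q\in\mathbb D:\ \mathbb E_{\mathbb Q}[xw^\top]=\mathbb E_{\mathbb Q}[x]\,\mathbb E_{\mathbb Q}[w]^\top\},\\
\mathbb B_{\rm orth}&=\{\mathbb Q\in\mathbb D:\ \mathbb E_{\mathbb Q}[xw^\top]=0\}.
\end{aligned}
$$
The first two are due to Nguyen et al. [8], and the third is due to Taşkesen et al. [13]. We say that the *sandwich identity* holds for an ambiguity set $\mathbb B$ if
$$\inf_{\psi\in\mathcal A}\ \sup_{\mathbb Q\in\mathbb B}\mathcal R(\psi,\mathbb Q)=\sup_{\mathbb Q\in\mathbb B}\ \inf_{\psi\in\mathcal F}\mathcal R(\psi,\mathbb Q).\tag{1.1}$$
The minimax risk $\inf_{\mathcal F}\sup_{\mathbb B}\mathcal R$ lies between the two sides. Thus (1.1) says both that nonlinear estimators bring no advantage and that the game between the statistician and nature has no duality gap.

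The main result of [8] asserts (1.1) for $\mathbb B_{\rm ind}$ when the nominal marginals are normal (Theorem 4.1 there), and for $\mathbb B_{\rm unc}$ when they are elliptical with a common generator (Theorem 5.2 there). Ding et al. [4] showed that the radii must also be restricted, and they found the exact restriction for normal marginals. The reason is that nature can shift both means at once. The proof of [8, Theorem 2.7] treats a function that is concave in each mean as jointly concave.

The assumption on the shape of the nominal distribution excludes skewed marginals, generic normal mixtures, and even a pair consisting of a logistic signal and Laplace noise. Our contributions show how far it can be relaxed.

1. We characterize all nominal marginals and radii for which (1.1) holds, for each of the three ambiguity sets (Theorem 3.2). Besides the restriction on the radii, what is needed is an uncorrelated coupling of two explicit marginals under which $\mathbb E[x\,|\,y]$ is linear.
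2. We prove a tail dichotomy (Theorem 4.2). If the marginals have tail exponents $q_x$ and $q_w$ and the noise density is mildly regular, then such a coupling exists at all sufficiently low signal-to-noise ratios when $q_x=q_w$, and it never exists when $q_x\ne q_w$. Over $\mathbb B_{\rm orth}$, an affine estimator is therefore either exactly minimax for all large $\rho_w$ or minimax for no radii at all.
3. For sub-Gaussian marginals with a normal convolution factor, we construct the coupling under explicit dimension-free conditions (Theorem 5.2). These cover low, high and intermediate signal-to-noise ratios.
4. We show that the restriction on the signal-to-noise ratio cannot be dropped, and that over $\mathbb B_{\rm ind}$ normal noise and an injective $H$ force a normal signal (Section 6).

We next place these results in the literature. Exact optimality of affine rules over Wasserstein balls has been established for normal or elliptical nominal distributions, in estimation [4, 8, 10] and in linear-quadratic control [9, 12, 13]. In these works the least favorable prior belongs to the same family as the nominal distribution, which makes conditional expectations linear automatically. For independent signal and noise, linearity of $\mathbb E[x\,|\,y]$ amounts to a rigid matching condition on the characteristic functions [1]. Least favorable distributions with a (partially) linear regression are also known when the signal is constrained only through moment information [7]. Vitale [15] describes the regression functions compatible with given laws of the regressor and the response. In our problem the full laws of $x$ and $w$ are prescribed, while that of the regressor $y$ is free, and linearity must be produced by the dependence structure alone. We are not aware of earlier constructions of such couplings for general non-elliptical marginals. Section 5 uses as an input a martingale coupling of Hua, Song and Tudose [6].

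Section 2 analyzes the candidate estimator, and Section 3 derives the general sandwich theorem. Sections 4 and 5 construct the least favorable priors. Section 6 discusses the limits of the results.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\langle\cdot,\cdot\rangle$ for the trace inner product and $\preceq$ for the semidefinite order. The index $z$ ranges over $\{x,w\}$, and $\sigma_z=\lambda_{\min}(\widehat\Sigma_z)^{1/2}$. We set $\operatorname{mmse}(\mathbb Q)=\inf_{\psi\in\mathcal F}\mathcal R(\psi,\mathbb Q)$. A distribution is *standardized* if it has mean zero and identity covariance matrix. The relation $\xi\le_{\rm cx}\xi'$ means that $\mathbb E\,\phi(\xi)\le\mathbb E\,\phi(\xi')$ for all convex $\phi$.

## 2. The Covariance Problem and Its Affine Estimator

As in [8], the starting point is the convex program
$$
\begin{aligned}
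v^\star=\max_{\Sigma_x\succeq0,\ \Sigma_w\succ0}\quad&\operatorname{Tr}\big[\Sigma_x-\Sigma_xH^\top(H\Sigma_xH^\top+\Sigma_w)^{-1}H\Sigma_x\big]\\
\text{s.t.}\quad&\operatorname{Tr}\big[\Sigma_z+\widehat\Sigma_z-2(\widehat\Sigma_z^{1/2}\Sigma_z\widehat\Sigma_z^{1/2})^{1/2}\big]\le\rho_z^2,\qquad z\in\{x,w\}.
\end{aligned}\tag{2.1}
$$
The constraint function is convex and equals $\mathbb W(\mathcal N(0,\Sigma_z),\mathcal N(0,\widehat\Sigma_z))^2$. By [8, Theorem 3.5], there is a maximizer with $\Sigma_x^\star,\Sigma_w^\star\succ0$. Fix one and define
$$A=\Sigma_x^\star H^\top(H\Sigma_x^\star H^\top+\Sigma_w^\star)^{-1},\quad K=I-AH,\quad D_x=K^\top K,\quad D_w=A^\top A,\quad\psi^\star(y)=Ay.$$
Then $v^\star=\langle D_x,\Sigma_x^\star\rangle+\langle D_w,\Sigma_w^\star\rangle$, and $(D_x,D_w)$ is the gradient of the objective at the maximizer [8, Lemma A.7]. These facts do not depend on the concavity step mentioned in the introduction.

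Since $K$ is invertible and $A\ne0$, both $D_x$ and $D_w$ are nonzero. Hence $t\mapsto\operatorname{Tr}[((I-tD_z)^{-1}-I)^2\widehat\Sigma_z]$ increases continuously from $0$ to $\infty$ on $[0,1/\|D_z\|)$. Let $t_z$ be the point where it equals $\rho_z^2$, and set
$$T_z=(I-t_zD_z)^{-1},\qquad\mathbb Q_z^\star=\text{the law of }T_z\hat z\ \text{ for }\ \hat z\sim\widehat{\mathbb P}_z .$$
By construction, $\mathbb W(\mathbb Q_z^\star,\widehat{\mathbb P}_z)\le\rho_z$. The next lemma adds a remainder term to the solution formula of [8, Proposition A.4].

**Lemma 2.1 (Worst-case marginals).** *The covariance matrix of $\mathbb Q^\star_z$ is $\Sigma_z^\star$. If $\rho_z>0$, then every square-integrable pair $(z,\hat z)$ with $\hat z\sim\widehat{\mathbb P}_z$ satisfies*
$$\mathbb E[z^\top D_zz]=\langle D_z,\Sigma^\star_z\rangle-\frac1{t_z}\Big(\rho_z^2-\mathbb E|z-\hat z|^2+\mathbb E[\xi_z^\top T_z^{-1}\xi_z]\Big),\qquad\xi_z=z-T_z\hat z.\tag{2.2}$$

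*Proof of Lemma 2.1.* The case $\rho_z=0$ is trivial, so let $\rho_z>0$. Expanding the squares gives
$$t_z\,z^\top D_zz=|z-\hat z|^2+\hat z^\top(T_z-I)\hat z-\xi_z^\top T_z^{-1}\xi_z .$$
Take expectations and subtract the same identity for $z=T_z\hat z$. This yields (2.2) with $T_z\widehat\Sigma_zT_z$ in place of $\Sigma_z^\star$, for any centered $\hat z$ with covariance matrix $\widehat\Sigma_z$.

The matrix $T_z\widehat\Sigma_zT_z$ is feasible in (2.1), so first-order optimality gives $\langle D_z,\Sigma_z^\star\rangle\ge\langle D_z,T_z\widehat\Sigma_zT_z\rangle$. Applied to an optimal coupling of $\mathcal N(0,\Sigma_z^\star)$ and $\mathcal N(0,\widehat\Sigma_z)$, the identity therefore forces $\xi_z=0$. Hence $\Sigma_z^\star=T_z\widehat\Sigma_zT_z$. ∎

The restriction on the radii takes the form
$$t_xKK^\top+t_wAA^\top\preceq I.\tag{S}$$
It depends on the nominal marginals only through their covariance matrices. We say that it holds *strictly* if $\preceq$ can be replaced with $\prec$. We claim no novelty for (S) itself, as an exact criterion and a small-radius test for normal marginals appear in [4].

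**Proposition 2.2 (Worst-case risk of $\psi^\star$).** *Let $\delta(\mathbb Q)=\sum_z\mathbb W(\mathbb Q_z,\mathbb Q_z^\star)^2$. There is $c>0$ such that the following hold.*

*(i) $\operatorname{mmse}(\mathbb Q)\le v^\star-c\,\delta(\mathbb Q)$ for all $\mathbb Q\in\mathbb B_{\rm unc}\cup\mathbb B_{\rm orth}$.*

*(ii) $\mathcal R(\psi^\star,\mathbb Q)\le v^\star-c\,\delta(\mathbb Q)$ for all $\mathbb Q\in\mathbb B_{\rm orth}$, and also for all $\mathbb Q\in\mathbb B_{\rm unc}$ if (S) holds strictly.*

*(iii) For $\mathbb B\in\{\mathbb B_{\rm ind},\mathbb B_{\rm unc}\}$, we have $\sup_{\mathbb Q\in\mathbb B}\mathcal R(\psi^\star,\mathbb Q)\le v^\star$ if and only if (S) holds.*

*(iv) Condition (S) holds if $\rho_x\rho_w\le\sigma_x\sigma_w$, and it holds strictly if $\rho_x\rho_w<\sigma_x\sigma_w$.*

*Proof of Proposition 2.2.* Couple $\mathbb Q_z$ optimally with $\widehat{\mathbb P}_z$, and write $\xi_z=\sqrt{t_z}(a_z+\tilde\xi_z)$, where $a_z$ is deterministic and $\tilde\xi_z$ is centered. Both are taken to be zero if $\rho_z=0$. Set $\varepsilon_z=\mathbb E[\tilde\xi_z^\top T_z^{-1}\tilde\xi_z]$. Then
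$$\delta(\mathbb Q)\le\sum_zt_z\big(|a_z|^2+\|T_z\|\varepsilon_z\big).$$
Since $\mathbb E[z]=\sqrt{t_z}\,a_z$, identity (2.2) gives
$$\mathbb E[z^\top D_zz]\le\langle D_z,\Sigma_z^\star\rangle-a_z^\top T_z^{-1}a_z-\varepsilon_z,\qquad\langle D_z,\operatorname{Cov}z\rangle\le\langle D_z,\Sigma_z^\star\rangle-|a_z|^2-\varepsilon_z.$$

The error of $\psi^\star$ is $Kx-Aw$. Summing the first inequality over $z$ proves (i) and (ii) for $\mathbb B_{\rm orth}$. For $\mathbb Q\in\mathbb B_{\rm unc}$, the estimator $\psi^\star+\mathbb E_{\mathbb Q}[Kx-Aw]$ has risk $\sum_z\langle D_z,\operatorname{Cov}z\rangle$, so the second inequality proves (i). With $L=[\sqrt{t_x}K,\,-\sqrt{t_w}A]$ and $a=(a_x,a_w)$, it also gives
$$\mathcal R(\psi^\star,\mathbb Q)\le v^\star+|La|^2-|a|^2-\varepsilon_x-\varepsilon_w.\tag{2.3}$$
Condition (S) says that $\|L\|\le1$. This proves the rest of (ii) and the sufficiency in (iii).

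Suppose next that $|Lb|>|b|$ for some $b=(b_x,b_w)$. As $t_z\|D_z\|<1$, both radii must be positive. For small $\tau>0$, let $x$ and $w$ be independent with
$$z=\hat z+\big(1-\tau^2t_z|b_z|^2/\rho_z^2\big)^{1/2}(T_z-I)\hat z+\tau\sqrt{t_z}\,b_z .$$
Then $\mathbb E|z-\hat z|^2=\rho_z^2$. The computation above, applied to these couplings, gives equality in (2.3) with $a=\tau b$ and $\varepsilon_z=O(\tau^4)$. The risk therefore exceeds $v^\star$ for small $\tau$, which completes the proof of (iii).

Finally, $\rho_z\ge\sigma_z\|T_z-I\|$ implies $t_z\|D_z\|\le\rho_z/(\rho_z+\sigma_z)$. Thus $\|L\|^2\le\sum_z\rho_z/(\rho_z+\sigma_z)$, and (iv) follows. ∎

## 3. Nash Equilibria for Arbitrary Nominal Marginals

By Proposition 2.2(i), nature can reach the value $v^\star$ only with the marginals $\mathbb Q_x^\star$ and $\mathbb Q_w^\star$. Only their coupling remains to be chosen.

**Definition 3.1 (Linearizing coupling).** A coupling $(x,w)$ of two centered distributions with positive definite covariance matrices $\Sigma_x$ and $\Sigma_w$ is *linearizing* for $H$ if $\mathbb E[xw^\top]=0$ and $\mathbb E[x\,|\,y]$ is a linear function of $y=Hx+w$.

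The slope is then necessarily $\Sigma_xH^\top(H\Sigma_xH^\top+\Sigma_w)^{-1}$.

**Theorem 3.2 (General sandwich theorem).** *For $\mathbb B\in\{\mathbb B_{\rm ind},\mathbb B_{\rm unc},\mathbb B_{\rm orth}\}$, the following are equivalent.*

*(i) The sandwich identity (1.1) holds.*

*(ii) The game on $\mathcal F\times\mathbb B$ has a Nash equilibrium whose estimator is affine.*

*(iii) The set $\mathbb B$ contains a linearizing coupling $\mathbb Q^\star$ of $\mathbb Q_x^\star$ and $\mathbb Q_w^\star$, and (S) holds unless $\mathbb B=\mathbb B_{\rm orth}$.*

*In this case,*
$$\mathcal R(\psi^\star,\mathbb Q)\le\mathcal R(\psi^\star,\mathbb Q^\star)=v^\star\le\mathcal R(\psi,\mathbb Q^\star)\qquad\forall\psi\in\mathcal F,\ \mathbb Q\in\mathbb B.\tag{3.1}$$
*If $\mathbb B$ contains no such coupling, and if $\mathbb B=\mathbb B_{\rm orth}$ or (S) holds strictly, then some nonlinear estimator has a strictly smaller worst-case risk than every affine estimator.*

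*Proof of Theorem 3.2.* Under (iii), $\psi^\star(y)=\mathbb E_{\mathbb Q^\star}[x\,|\,y]$. Together with Proposition 2.2, this gives (3.1) and hence (ii). Weak duality shows that (ii) implies (i).

For the remaining claims, let $\Pi^\star=\{\mathbb Q\in\mathbb B:\delta(\mathbb Q)=0\}$. This set is convex, and it is a singleton for $\mathbb B_{\rm ind}$. We use two observations.

First, any sequence $\mathbb Q_k\in\mathbb B$ with $\delta(\mathbb Q_k)\to0$ is tight and has uniformly integrable second moments. A subsequence therefore converges in $\mathbb W$ to an element of $\Pi^\star$, and expectations of continuous functions of quadratic growth converge along it. In particular, $\Pi^\star$ is compact.

Second, $\mathbb Q^\circ=\mathbb Q_x^\star\times\mathbb Q_w^\star$ belongs to $\mathbb B$, and
$$\mathcal R(\psi,\mathbb Q^\circ)=v^\star+\mathbb E_{\mathbb Q^\circ}|\psi(y)-\psi^\star(y)|^2\qquad\forall\psi\in\mathcal A.\tag{3.2}$$

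Assume (i). By (3.2) and Proposition 2.2(i), both sides of (1.1) equal $v^\star$. By (3.2), the coefficients of any minimizing sequence of affine estimators converge to those of $\psi^\star$. Hence $\sup_{\mathbb B}\mathcal R(\psi^\star,\cdot)\le v^\star$, which gives (S) unless $\mathbb B=\mathbb B_{\rm orth}$.

Now choose $\mathbb Q_k\in\mathbb B$ with $\operatorname{mmse}(\mathbb Q_k)\to v^\star$. Then $\delta(\mathbb Q_k)\to0$, so we may assume that $\mathbb Q_k\to\mathbb Q^\star\in\Pi^\star$. Every bounded continuous $\psi$ satisfies $\mathcal R(\psi,\mathbb Q^\star)=\lim_k\mathcal R(\psi,\mathbb Q_k)\ge v^\star$. Such functions are dense in $L^2$ of the law of $y$, and $\mathcal R(\psi^\star,\mathbb Q^\star)=v^\star$. Thus $\psi^\star$ is the conditional mean under $\mathbb Q^\star$, and (iii) follows.

For the last assertion, set $\ell_\phi(\mathbb Q)=\mathbb E_{\mathbb Q}[(x-Ay)^\top\phi(y)]$ for bounded continuous $\phi$. If $\Pi^\star$ contains no linearizing coupling, then each $\mathbb Q\in\Pi^\star$ has $\ell_\phi(\mathbb Q)>0$ for some $\phi$. By compactness, finitely many functions $\phi_j$ suffice. The compact convex set $\{(\ell_{\phi_j}(\mathbb Q))_j:\mathbb Q\in\Pi^\star\}$ misses the nonpositive orthant. Separating the two sets yields a single $\phi$ with $\ell_\phi>0$ on $\Pi^\star$.

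Suppose that $\sup_{\mathbb B}\mathcal R(\psi^\star+\phi/k,\cdot)\ge v^\star$ for all $k\in\mathbb N$. By Proposition 2.2(ii), there are $\mathbb Q_k\in\mathbb B$ with
$$c\,\delta(\mathbb Q_k)+\frac2k\,\ell_\phi(\mathbb Q_k)\le\frac{1+\sup|\phi|^2}{k^2}.$$
Since $\ell_\phi$ is bounded on $\mathbb B$, we get $\delta(\mathbb Q_k)\to0$ and $\limsup_k\ell_\phi(\mathbb Q_k)\le0$. This contradicts the first observation. So some $\psi^\star+\phi/k$ has worst-case risk below $v^\star$, which by (3.2) no affine estimator achieves. ∎

Every linearizing coupling of $\mathbb Q_x^\star$ and $\mathbb Q_w^\star$ lies in both $\mathbb B_{\rm unc}$ and $\mathbb B_{\rm orth}$. In the setting of [8], such a coupling is the image of the elliptical nominal distribution under $\operatorname{diag}(T_x,T_w)$, because elliptical distributions have linear regressions [3, Corollary 5]. For positive definite nominal covariance matrices, Theorem 3.2 thus contains Theorems 4.1 and 5.2 of [8] in their corrected form.

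To look for other examples, we standardize. Let $\mu$ and $\nu$ be the laws of $\widehat\Sigma_x^{-1/2}\hat x$ and $\widehat\Sigma_w^{-1/2}\hat w$, and define
$$\widetilde H=\widehat\Sigma_w^{-1/2}T_w^{-1}HT_x\widehat\Sigma_x^{1/2},\qquad h_{\max}=\|\widetilde H\|,\qquad h_{\min}=\lambda_{\min}(\widetilde H\widetilde H^\top)^{1/2}.$$
A linear change of variables shows that $(\mathbb Q_x^\star,\mathbb Q_w^\star)$ has a linearizing coupling for $H$ if and only if $(\mu,\nu)$ has one for $\widetilde H$. The numbers $h_{\max}^2$ and $h_{\min}^2$ are the extreme eigenvalues of $(\Sigma_w^\star)^{-1}H\Sigma_x^\star H^\top$, that is, the extreme signal-to-noise ratios under the least favorable covariance matrices. They can be bounded without solving (2.1).

**Lemma 3.3 (Signal-to-noise ratios).** *We have $h_{\max}\le\|H\|(\|\widehat\Sigma_x\|^{1/2}+\rho_x)/\sigma_w$ and*
$$\frac{\rho_w\,h_{\max}^2}{1+h_{\max}^2}\le\|H\|\big(\operatorname{Tr}[\widehat\Sigma_x]^{1/2}+\rho_x\big).$$
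*If $H$ is invertible, then also $\rho_x/(1+h_{\min}^2)\le\|H^{-1}\|(\operatorname{Tr}[\widehat\Sigma_w]^{1/2}+\rho_w)$.*

*Proof of Lemma 3.3.* The matrix $(T_z-I)\widehat\Sigma_z^{1/2}$ has Frobenius norm $\rho_z$, and $\|T_w^{-1}\|\le1$. This gives the first bound, as well as $\operatorname{Tr}[\Sigma_z^\star]^{1/2}\le\operatorname{Tr}[\widehat\Sigma_z]^{1/2}+\rho_z$. Applying (2.2) to translates of $\hat z$ shows that $\rho_z^2\|D_z\|\le\langle D_z,\Sigma_z^\star\rangle\le v^\star$.

The second bound follows because $AH$ has the eigenvalue $h_{\max}^2/(1+h_{\max}^2)$ and $v^\star\le\operatorname{Tr}[\Sigma_x^\star]$. If $H$ is invertible, then $K$ has the eigenvalue $1/(1+h_{\min}^2)$, and the estimator $H^{-1}y$ in (3.2) shows that $v^\star\le\|H^{-1}\|^2\operatorname{Tr}[\Sigma_w^\star]$. This gives the third bound. ∎

**Lemma 3.4 (Standardized couplings).** *Let $(x,w)$ be a coupling of two standardized distributions, and let $H$ be any $m\times n$ matrix.*

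*(i) The coupling is linearizing if and only if $\mathbb E[xw^\top]=0$ and $\mathbb E[x-H^\top w\,|\,y]=0$. If $\|H\|<1$, then the second condition implies the first.*

*(ii) If $H$ is invertible, then $(x,w)$ is linearizing for $H$ if and only if $(w,x)$ is linearizing for $H^{-1}$.*

*Proof of Lemma 3.4.* The equivalence in (i) follows from
$$x-H^\top(I+HH^\top)^{-1}y=(I+H^\top H)^{-1}(x-H^\top w).$$
If the conditional expectation vanishes, then $\Lambda=\mathbb E[xw^\top]$ satisfies $0=\mathbb E[(x-H^\top w)y^\top]=\Lambda-H^\top\Lambda^\top H^\top$. Hence $\|\Lambda\|\le\|H\|^2\|\Lambda\|$, and $\Lambda=0$ if $\|H\|<1$. For (ii), note that $H^{-1}w+x=H^{-1}y$ and $\mathbb E[w\,|\,y]=y-H\,\mathbb E[x\,|\,y]$. ∎

## 4. Nominal Marginals with Matching Tails

**Definition 4.1 (Tail exponent and regularity).** A distribution $\mathbb P$ has *tail exponent* $q>0$ if there are $c,C>0$ with
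$$\int e^{c|\xi|^q}\,\mathbb P(\mathrm d\xi)<\infty\qquad\text{and}\qquad\mathbb P(\mathrm d\xi)\ge c\,e^{-C|\xi|^q}\,\mathrm d\xi .$$
It is *regular* if it has a positive density whose logarithm is locally Lipschitz with a gradient of at most polynomial growth.

Both properties are preserved by invertible affine maps. Finite mixtures of non-degenerate normal distributions are regular with $q=2$. So are all densities $e^{-V}$ for which $\nabla^2V$ lies between two positive multiples of $I$. Products of logistic or possibly asymmetric Laplace distributions are regular with $q=1$. Contamination by a compactly supported distribution, even a discrete one, preserves the tail exponent.

**Theorem 4.2 (Tail dichotomy).** *Let $\widehat{\mathbb P}_x$ and $\widehat{\mathbb P}_w$ have tail exponents $q_x$ and $q_w$, and let $\widehat{\mathbb P}_w$ be regular.*

*(i) If $q_x=q_w$, then there is $h_0>0$, depending only on the nominal marginals, such that $\mathbb Q_x^\star$ and $\mathbb Q_w^\star$ have a linearizing coupling whenever $h_{\max}\le h_0$. In that case (1.1) and (3.1) hold for $\mathbb B_{\rm orth}$, and they hold for $\mathbb B_{\rm unc}$ if and only if (S) holds.*

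*(ii) If $q_x\ne q_w$, then there is no linearizing coupling for any $H\ne0$ and any radii, and (1.1) fails for all three ambiguity sets.*

The proof of (i) makes most of the signal mass independent of the observation. It places the remaining mass near the subspace $x=H^\top w$ and adjusts it by a divergence term that cancels the nonlinear part of the regression exactly.

*Proof of Theorem 4.2.* We start with (ii). Let $\mathcal L_q$ be the class of random vectors with $\mathbb E\,e^{c|\xi|^q}<\infty$ for some $c>0$. Equivalently, $(\mathbb E|\xi|^p)^{1/p}=O(p^{1/q})$ as $p\to\infty$. This class is closed under sums, linear maps and conditional expectations. Under a linearizing coupling,
$$Ay=\mathbb E[x\,|\,y]\qquad\text{and}\qquad(I-HA)y=\mathbb E[w\,|\,y],$$
where $I-HA=\Sigma_w^\star(H\Sigma_x^\star H^\top+\Sigma_w^\star)^{-1}$ is invertible. Thus $Hx=y-w\in\mathcal L_{q_w}$ and $Aw=Ay-AHx\in\mathcal L_{q_x}$. Integrating the lower bound in Definition 4.1 over a cone shows that a nonzero linear image of a vector with tail exponent $q$ is not in $\mathcal L_{q'}$ for any $q'>q$. Hence $q_w\le q_x\le q_w$.

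For (i), it suffices by Theorem 3.2 to construct a linearizing coupling of $\mu$ and $\nu$. We write $H$ for $\widetilde H$, assume that $h=\|H\|\le1/2$, and identify $\nu$ with its density. We use the coordinates $(e,u)$ defined by
$$x=e+H^\top u,\qquad w=u-He.$$
Then $y=(I+HH^\top)u$ and $x-H^\top w=(I+H^\top H)e$. By Lemma 3.4, we need a coupling with $\mathbb E[e\,|\,u]=0$. We say that a measure $\pi$ has *defect* $d:\mathbb R^m\to\mathbb R^n$ if
$$\int e^\top\phi(u)\,\mathrm d\pi=\int d(u)^\top\phi(u)\,\mathrm du\qquad\forall\phi\in C_c^\infty(\mathbb R^m;\mathbb R^n).$$
The goal is a coupling with defect zero.

*Step 0: Choice of constants.* Let $q$ be the common tail exponent, and let $p(x)=c_0e^{-C_0|x|^q}$ be a minorant of $\mu$. By regularity, there is $\kappa\ge0$ such that $s(w)=(1+|w|^2)^{-\kappa/2}$ makes $s\,|\nabla\log\nu|$ bounded. Note that $s\le1$ and $|\nabla\log s|\le\kappa$.

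Fix a smooth even probability density $\chi$ on $\mathbb R^n$ that is positive exactly on the open unit ball, and put $\chi_\tau(e)=\tau^{-n}\chi(e/\tau)$. Choose $\eta\in(0,1)$ so that
$$2\,(\max\chi)\Big(\eta\int s^{-2n}\nu\,\mathrm dw\Big)^{1/2}\le\min_{|x|\le3}p(x).\tag{4.1}$$
Cutting off and renormalizing $\nu$ gives a Lipschitz probability density $r$, supported in a centered ball of radius $R$, with $(1-\eta)r\le(1-\eta/2)\nu$.

Let $\mathcal C$ be the set of measures $0\le\lambda\le\mu$ with mass $\eta$ and $\int x\,\mathrm d\lambda=0$. It contains $\eta\mu$. Steps 1 to 4 prove the following claim for all sufficiently small $h$.

> For every $\lambda\in\mathcal C$ there are $\lambda'\in\mathcal C$ and a probability measure with defect zero whose marginals are $\mu-\lambda+\lambda'$ and $\nu$.

Below, the constants $c,C>0$ and the required smallness of $h$ depend only on the objects just fixed. They do not depend on $H$ or $\lambda$. Derivatives of locally Lipschitz functions are understood almost everywhere.

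*Step 1: The bulk of the signal.* Let $\pi_1$ be the image of $(\mu-\lambda)(\mathrm dx)\,r(y)\,\mathrm dy$ under $(x,y)\mapsto(x,y-Hx)$. Its $w$-marginal has density
$$\nu_1(w)=\int r(w+Hx)\,(\mu-\lambda)(\mathrm dx).$$
As $r$ is Lipschitz, $\nu_1\le(1-\eta)r+Ch$ and $|\nabla\nu_1|\le C$. For $|w|>R+1$, only points with $h|x|\ge|w|/(R+1)$ contribute to the integral. On that region, for small $h$,
$$\nu_1(w)+|\nabla\nu_1(w)|\le C\exp\big(-c\,(|w|/h)^q\big)\le\nu(w)/2 .$$
Here we used the upper tail bound for $\mu$ and the lower bound for $\nu$. On $|w|\le R+1$, the density $\nu$ is bounded away from zero. It follows that, for small $h$, the remainder $\nu_2=\nu-\nu_1$ satisfies
$$\int\nu_2\,\mathrm dw=\eta,\qquad\frac\eta4\,\nu\le\nu_2\le\nu,\qquad|\nabla\log\nu_2|\le\frac Cs.\tag{4.2}$$

Integrating the logarithmic derivatives of $s$ and $\nu_2$ along a segment gives, for small $h$,
$$|u-w|\le h\max\{s(u),s(w)\}\quad\Longrightarrow\quad\frac{s(u)}{s(w)},\ \frac{\nu_2(u)}{\nu_2(w)}\in\Big[\frac12,2\Big].\tag{4.3}$$

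Since $e=x-H^\top u$ and $\mu-\lambda$ is centered, $\pi_1$ has defect
$$d_1(u)=-(1-\eta)\det(I+HH^\top)\,r\big((I+HH^\top)u\big)\,H^\top u .$$
This function vanishes for $|u|>R$ and satisfies $|d_1|+\|\nabla d_1\|\le Ch$.

*Step 2: The remaining noise mass.* In the coordinates $(e,w)$, consider the density
$$f(e,w)=\nu_2(w)\,\chi_{s(w)}(e).$$
It vanishes unless $|e|\le s(w)$, and $|\nabla_wf|\le Cs(w)^{-n-1}\nu_2(w)$ by (4.2). Since $f$ is even in $e$, its defect is
$$d_2(u)=\int e\,f(e,u-He)\,\mathrm de=\int e\,\big[f(e,u-He)-f(e,u)\big]\,\mathrm de .$$
By (4.3), on the segment from $u$ to $u-He$ the function $f(e,\cdot)$ vanishes unless $|e|\le2s(u)$, and its local Lipschitz constant there is at most $Cs(u)^{-n-1}\nu_2(u)$. We use the second formula to bound $d_2$ and differentiate the first to bound $\nabla d_2$. Together with Step 1, this shows that $d=d_1+d_2$ is locally Lipschitz with
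$$|d(u)|\le Ch\,s(u)\nu_2(u),\qquad\|\nabla d(u)\|\le C\nu_2(u).\tag{4.4}$$

*Step 3: Cancelling the defect.* Define the vector field
$$G(e,w)=\chi_{s(u)/4}(e)\,d(u),\qquad\text{where }u=w+He,$$
and let $\operatorname{div}G$ be its divergence in $e$ at fixed $w$. On the support of $G$, (4.3) gives $|e|\le s(w)/2$, and therefore $f(e,w)\ge c\,s(u)^{-n}\nu_2(u)$. By the chain rule and (4.4),
$$|\operatorname{div}G|\le Cs(u)^{-n-1}|d(u)|+Ch\,s(u)^{-n}\big(|d(u)|+\|\nabla d(u)\|\big)\le Ch\,s(u)^{-n}\nu_2(u).$$
Thus $|\operatorname{div}G|\le f$ for small $h$. The measure
$$\pi_2=(f+\operatorname{div}G)\,\mathrm de\,\mathrm dw$$
is then nonnegative with density at most $2f$. Its $w$-marginal is $\nu_2$, because $G(\cdot,w)$ has compact support.

For a test function $\phi$, we integrate by parts in $e$ and then change variables from $(e,w)$ to $(e,u)$:
$$
\begin{aligned}
\iint e^\top\phi(w+He)\operatorname{div}G\,\mathrm de\,\mathrm dw&=-\iint\chi_{s(u)/4}(e)\big[d(u)^\top\phi(u)+e^\top\nabla\phi(u)H\,d(u)\big]\,\mathrm de\,\mathrm du\\
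&=-\int d(u)^\top\phi(u)\,\mathrm du .
\end{aligned}
$$
The last equality holds because $\chi_{s(u)/4}$ is a centered probability density for each fixed $u$. So $\pi_2$ has defect $d_2-d=-d_1$. Consequently, $\pi_1+\pi_2$ is a probability measure with defect zero and $w$-marginal $\nu$.

*Step 4: The signal marginal.* Let $\lambda'$ be the $x$-marginal of $\pi_2$, which has mass $\eta$. Since $x=H^\top w+(I+H^\top H)e$, its density at $x$ is at most
$$2\,(\max\chi)\int_{|x-H^\top w|\le2}s(w)^{-n}\nu_2(w)\,\mathrm dw .$$
For $|x|\le3$, this is at most $p(x)$ by the Cauchy–Schwarz inequality, (4.1) and (4.2). For $|x|>3$, only points with $h|w|\ge|x|/3$ contribute. The upper tail bound for $\nu$ then bounds the density by $C\exp(-c(|x|/h)^q)$, which is at most $p(x)$ for small $h$. Hence $\lambda'\le\mu$.

Under $\pi_1+\pi_2$, both $e$ and $w$ are centered, and so is $x$. As $\mu-\lambda$ is centered, so is $\lambda'$. Thus $\lambda'\in\mathcal C$, which proves the claim.

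*Step 5: Averaging.* We conclude as in the Markov–Kakutani fixed point theorem. Start from $\lambda_0=\eta\mu$ and apply the claim repeatedly, with $\lambda_{j+1}=\lambda_j'$. The average of the first $k$ resulting measures has defect zero, $w$-marginal $\nu$ and $x$-marginal $\mu+(\lambda_k-\lambda_0)/k\le2\mu$. These averages have bounded second moments. Any weak limit point is therefore a coupling of $\mu$ and $\nu$ with defect zero. ∎

The signal-to-noise ratio becomes small when the noise radius grows. The following corollary is immediate from Theorems 3.2 and 4.2, Proposition 2.2(iv) and Lemma 3.3.

**Corollary 4.3 (Exact optimality at large radii).** *Under the assumptions of Theorem 4.2, let $\mathbb B=\mathbb B_{\rm orth}$, or let $\mathbb B=\mathbb B_{\rm unc}$ and $\rho_x\rho_w<\sigma_x\sigma_w$. If $q_x=q_w$, then $\psi^\star$ is minimax among all estimators in $\mathcal F$ as soon as*
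$$\rho_w\ge(1+h_0^{-2})\,\|H\|\big(\operatorname{Tr}[\widehat\Sigma_x]^{1/2}+\rho_x\big).$$
*If $q_x\ne q_w$, then no affine estimator is minimax.*

If $H$ is invertible and $\widehat{\mathbb P}_x$ is regular, then Lemma 3.4(ii) allows us to exchange signal and noise. The same conclusions then hold for all sufficiently large $h_{\min}$, and hence for large $\rho_x$.

## 5. Smoothed Sub-Gaussian Nominal Marginals

The threshold $h_0$ in Theorem 4.2 may depend on the dimension. We now give explicit dimension-free conditions for a smaller class of marginals.

**Definition 5.1 (Smoothed distributions).** Let $\alpha>0$ and $\beta\ge0$. A nominal marginal is *$(\alpha,\beta)$-smoothed* if its standardization is the law of $\Xi+\sqrt\alpha\,Z$, where $Z$ is standard normal and independent of $\Xi$, and $\Xi\le_{\rm cx}\sqrt\beta\,Z$.

Necessarily $\operatorname{Cov}\Xi=(1-\alpha)I$, so $1-\beta\le\alpha\le1$. Normal distributions have $(\alpha,\beta)=(1,0)$. By [14, Theorem 1.1], there is a universal constant $c$ such that $\beta=c\tau^2$ is admissible whenever $\Xi$ is centered and $\mathbb P(|v^\top\Xi|>t)\le2e^{-t^2/(2\tau^2)}$ for all unit vectors $v$ and all $t\ge0$. The definition therefore covers every sub-Gaussian distribution convolved with a non-degenerate normal one. Examples are Gaussian kernel density estimates and finite mixtures of non-degenerate normal distributions. One may always increase $\beta$, or decrease $\alpha$ while keeping $\alpha+\beta$ fixed. Any two smoothed marginals thus admit common parameters.

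**Theorem 5.2 (Dimension-free sandwich theorem).** *Let $\widehat{\mathbb P}_z$ be $(\alpha_z,\beta_z)$-smoothed for $z\in\{x,w\}$. Then $\mathbb Q_x^\star$ and $\mathbb Q_w^\star$ have a linearizing coupling in each of the following cases.*

*(i) $2\beta_x(1+h_{\max}^2)+2\beta_w(1+h_{\min}^{-2})\le1$, where the second term is read as zero if $\beta_w=0$.*

*(ii) The marginals have common parameters $(\alpha,\beta)$ with $\beta>0$, and $h_{\max}\le\alpha/(\alpha+2\beta)$.*

*(iii) The marginals have common parameters $(\alpha,\beta)$ with $\beta>0$, $H$ is invertible, and $h_{\min}\ge(\alpha+2\beta)/\alpha$.*

*In each case (1.1) and (3.1) hold for $\mathbb B_{\rm orth}$, and they hold for $\mathbb B_{\rm unc}$ if and only if (S) holds.*

The couplings are mixtures of normal distributions with random means and random covariance matrices. Their linearity follows from the next lemma.

**Lemma 5.3 (Conditionally normal couplings).** *Suppose that, given a random element $\theta$, the pair $(x,w)$ is normal with integrable mean and bounded covariance matrix. Put $\tilde e=x-H^\top w$. Let $\mathcal G\subseteq\sigma(\theta)$ be a $\sigma$-field such that $\mathbb E[y\,|\,\theta]$ and $\operatorname{Cov}(y\,|\,\theta)$ are $\mathcal G$-measurable and*
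$$\mathbb E[\tilde e\,|\,\mathcal G]=0,\qquad\mathbb E\big[\operatorname{Cov}(\tilde e,y\,|\,\theta)\,\big|\,\mathcal G\big]=0 .$$
*Then $\mathbb E[\tilde e\,|\,y]=0$.*

*Proof of Lemma 5.3.* For every $t\in\mathbb R^m$, conditional normality gives
$$\mathbb E\big[\tilde e\,\exp(it^\top y)\,\big|\,\theta\big]=\big(\mathbb E[\tilde e\,|\,\theta]+i\operatorname{Cov}(\tilde e,y\,|\,\theta)\,t\big)\ \mathbb E\big[\exp(it^\top y)\,\big|\,\theta\big].$$
The last factor is bounded and $\mathcal G$-measurable, and the first has conditional mean zero given $\mathcal G$. So $\mathbb E[\tilde e\exp(it^\top y)]=0$ for all $t$, and the claim follows from the uniqueness of Fourier transforms. ∎

*Proof of Theorem 5.2.* We again couple $\mu$ and $\nu$ and write $H$ for $\widetilde H$. Lemma A.1 provides independent triples $(\Xi_z,M_z,U_z)$ with $M_z\sim\mathcal N(0,\beta_zI)$, $0\preceq U_z\preceq\beta_zI$ and
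$$\mathbb E\big[\exp\big(it^\top(M_z-\Xi_z)+\tfrac12t^\top U_zt\big)\,\big|\,\Xi_z\big]=1\qquad\forall t.\tag{5.1}$$

*Case (i).* Equation (5.1) implies
$$\mathbb E\exp\big(it^\top M_z+\tfrac12t^\top U_zt\big)=\mathbb E\exp(it^\top\Xi_z).\tag{5.2}$$
Comparing second derivatives at $t=0$ gives $\mathbb E[U_z]=(\alpha_z+\beta_z-1)I$. The matrix $\Delta_z=\mathbb E[U_z]-U_z$ is centered, and $\|\Delta_z\|\le\beta_z$.

If $\beta_w>0$, then $h_{\min}>0$, and we set $J=H^\top(HH^\top)^{-1}$. If $\beta_w=0$, then $M_w$ and $\Delta_w$ vanish, and we set $J=0$. Define
$$N_x=\begin{bmatrix}I\\-H\end{bmatrix},\qquad N_w=\begin{bmatrix}-J\\I\end{bmatrix},\qquad P_x=\begin{bmatrix}I\\0\end{bmatrix},\qquad P_w=\begin{bmatrix}0\\I\end{bmatrix}.$$
Given $\theta=(M_x,U_x,M_w,U_w)$, let $(x,w)$ be normal with mean $N_xM_x+N_wM_w$ and covariance matrix
$$\Omega=I+\sum_z\Big(\tfrac12P_z\Delta_zN_z^\top+\tfrac12N_z\Delta_zP_z^\top-\beta_zN_zN_z^\top\Big).$$
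The summand with index $z$ has norm at most $2\beta_z\|N_z\|^2$. Moreover, $\|N_x\|^2=1+h_{\max}^2$, and $\|N_w\|^2=1+h_{\min}^{-2}$ if $\beta_w>0$. Hence $\Omega\succeq0$.

Given $\theta$, the signal has mean $M_x-JM_w$ and covariance matrix $\alpha_xI-U_x-\beta_wJJ^\top$. By independence and (5.2), its characteristic function is $\exp(-\alpha_x|t|^2/2)\,\mathbb E\exp(it^\top\Xi_x)$. So $x\sim\mu$, and in the same way $w\sim\nu$. The unconditional covariance matrix of $(x,w)$ is $\mathbb E[\Omega]+\sum_z\beta_zN_zN_z^\top=I$, so $x$ and $w$ are uncorrelated.

Finally, $[H,\,I]N_z=0$ whenever $\beta_z>0$. Thus $y$ has the conditional law $\mathcal N(0,I+HH^\top)$ for every $\theta$, and
$$\mathbb E\operatorname{Cov}(\tilde e,y\,|\,\theta)=[I,\,-H^\top]\ \mathbb E[\Omega]\ [H,\,I]^\top=H^\top-H^\top=0.$$
Lemma 5.3 with trivial $\mathcal G$ and Lemma 3.4 show that the coupling is linearizing.

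*Case (ii).* Write $h=h_{\max}<1$. With new independent standard normal vectors $Z_z$, set
$$g_z=M_z-\Xi_z+(\beta I-U_z)^{1/2}Z_z,\qquad V_z=2\beta I-U_z.$$
By (5.1), $g_z\sim\mathcal N(0,\beta I)$ is independent of $\Xi_z$. So $\Xi_x$, $g_x$, $\Xi_w$ and $g_w$ are mutually independent. Also $\beta I\preceq V_z\preceq2\beta I$, and integrating out $Z_z$ gives
$$\mathbb E\exp\big(it^\top(\Xi_z+g_z)+\tfrac12t^\top V_zt\big)=\mathbb E\exp\big(it^\top M_z+\tfrac12\beta|t|^2\big)=1.\tag{5.3}$$

Let $\theta=(\Xi_z,g_z,V_z)_{z\in\{x,w\}}$ and $\mathcal G=\sigma(g_x,\Xi_w)$. Put $\bar V_z=\mathbb E[V_z\,|\,\mathcal G]$ and $\tilde V_z=V_z-\bar V_z$, so that $\|\tilde V_z\|\le\beta$. Since $h<1$, the equation
$$\Lambda-H^\top\Lambda^\top H^\top=H^\top(\bar V_wH-H\bar V_x)H^\top\tag{5.4}$$
has a unique solution $\Lambda\in\mathbb R^{n\times m}$, which is $\mathcal G$-measurable. From $\|\bar V_z-\frac32\beta I\|\le\beta/2$ we obtain $\|\Lambda\|\le\beta h^3/(1-h^2)$.

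Given $\theta$, let $(x,w)$ be normal with means and covariance blocks
$$
\begin{aligned}
\bar x&=\Xi_x+H^\top(\Xi_w+g_w)-H^\top Hg_x,&\Omega_{xx}&=\alpha I-H^\top V_wH-\beta(H^\top H)^2,\\
\bar w&=\Xi_w-H(\Xi_x+g_x)-HH^\top g_w,&\Omega_{ww}&=\alpha I-HV_xH^\top-\beta(HH^\top)^2,\\
&&\Omega_{xw}&=\Lambda+\tfrac12(\tilde V_x+H^\top\tilde V_wH)H^\top .
\end{aligned}
$$
This is a valid covariance matrix because
$$\lambda_{\min}(\Omega)\ge\alpha-\beta\Big(2h^2+h^4+\frac{h^3}{1-h^2}+\frac{h+h^3}2\Big)\ge\alpha-\frac{2\beta h}{1-h}\ge0 .$$
The second inequality holds because every coefficient of the power series in parentheses is at most $2$.

In the characteristic function of $x$, the contributions of $H^\top(\Xi_w+g_w)$ and $-H^\top V_wH$ cancel by (5.3). Those of $-H^\top Hg_x$ and $-\beta(H^\top H)^2$ cancel because $g_x$ is normal and independent of $\Xi_x$. Hence $x\sim\mu$, and in the same way $w\sim\nu$.

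It remains to verify the hypotheses of Lemma 5.3. For the means, we have
$$H\bar x+\bar w=(I+HH^\top)(\Xi_w-Hg_x),\qquad\bar x-H^\top\bar w=(I+H^\top H)(\Xi_x+H^\top g_w).$$
The first vector is $\mathcal G$-measurable, and the second is centered and independent of $\mathcal G$. In
$$\operatorname{Cov}(y\,|\,\theta)=H\Omega_{xx}H^\top+\Omega_{ww}+H\Omega_{xw}+\Omega_{xw}^\top H^\top,$$
the terms containing $\tilde V_x$ and $\tilde V_w$ cancel, so this matrix is $\mathcal G$-measurable. Lastly,
$$\operatorname{Cov}(\tilde e,y\,|\,\theta)=\Omega_{xx}H^\top+\Omega_{xw}-H^\top\Omega_{xw}^\top H^\top-H^\top\Omega_{ww}.$$
Its conditional mean given $\mathcal G$ is the difference between the two sides of (5.4), which is zero. By Lemmas 5.3 and 3.4(i), the coupling is linearizing.

*Case (iii).* Apply case (ii) to $(\nu,\mu)$ and $H^{-1}$, and use Lemma 3.4(ii).

The final assertion follows from Theorem 3.2. ∎

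**Example 5.4 (Multimodal marginals).** Let all coordinates of the nominal signal and noise be independent copies of $(\sqrt3\,\epsilon+Z)/2$, where $\epsilon$ is a random sign and $Z$ is an independent standard normal variable. The two densities have $2^n$ and $2^m$ modes. Since $\operatorname{sign}Z=\sqrt{\pi/2}\ \mathbb E[Z\,|\operatorname{sign}Z]$, both are $(1/4,\,3\pi/8)$-smoothed. By Theorem 5.2(ii), Proposition 2.2(iv) and Lemma 3.3, the estimator $\psi^\star$ is minimax over $\mathbb B_{\rm unc}$, for all $n$ and $m$, whenever
$$\rho_x\rho_w\le1\qquad\text{and}\qquad\|H\|(1+\rho_x)\le\frac1{1+3\pi}.$$

**Remark 5.5 (Heavy tails).** A linearizing pair remains linearizing when both components are multiplied by the same independent scalar with unit second moment. Theorems 4.2(i) and 5.2 therefore extend to scale mixtures of the nominal marginals with a common mixing law. This gives skewed and multimodal examples with polynomial tails.

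## 6. Limits of Affine Optimality

The least favorable priors above make signal and noise dependent, as do the non-normal elliptical priors in [8]. The characteristic function argument of [1] shows that this cannot be avoided in general.

**Proposition 6.1 (Independence forces normality).** *If $\widehat{\mathbb P}_w$ is normal and $H$ has full column rank, then (1.1) holds for $\mathbb B_{\rm ind}$ if and only if $\widehat{\mathbb P}_x$ is normal and (S) holds.*

*Proof of Proposition 6.1.* Let $\varphi$ be the characteristic function of $\mu$, and let $v=\widetilde H^\top t$. Under $\mu\times\nu$,
$$\mathbb E\big[(x-\widetilde H^\top w)\exp\big(it^\top(\widetilde Hx+w)\big)\big]=-i\big(\nabla\varphi(v)+v\,\varphi(v)\big)\exp(-|t|^2/2).$$
As $\widetilde H^\top$ is surjective, the product coupling is linearizing if and only if $\nabla\varphi(v)=-v\varphi(v)$ on $\mathbb R^n$. This means that $\mu$ is standard normal. Theorem 3.2 now gives the claim. ∎

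Some restriction on the signal-to-noise ratio is needed as well.

**Proposition 6.2 (Intermediate signal-to-noise ratios).** *Let $n=m=1$, let $\nu$ be normal, and let $\mu$ be a finite normal mixture whose largest component has standard deviation $\tau$. If $\tau>h_{\max}+2/h_{\max}$, then there is no linearizing coupling.*

*Proof of Proposition 6.2.* Write $h=h_{\max}$. A linearizing coupling of $\mu$ and $\nu$ satisfies $y=(1+h^2)\,\mathbb E[w\,|\,y]$. Thus
$$h\,\|x\|_{L^p}=\|y-w\|_{L^p}\le(2+h^2)\,\|w\|_{L^p}\qquad\forall p\ge1 .$$
Since $\|x\|_{L^p}/\|w\|_{L^p}\to\tau$ as $p\to\infty$, we get $\tau\le h+2/h$. ∎

For $\tau>3$, consider the standardized mixture of $\mathcal N(0,1/2)$ and $\mathcal N(0,\tau^2)$. It is $(1/2,\tau^2)$-smoothed, and it has no linearizing coupling with normal noise at $h_{\max}=3/\tau$. For $\alpha=1/2$ and large $\beta$, the best possible threshold in Theorem 5.2(ii) therefore lies between the orders $\beta^{-1}$ and $\beta^{-1/2}$. We have not determined its exact order.

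## Appendix A. Auxiliary Results

The following lemma recasts the argument of Hua, Song and Tudose [6] so as to keep track of a quadratic variation. The idea of completing a martingale with bounded volatility to a normal vector also appears in [5, 11]. We use two known results, in which $Z$ is a standard normal vector.

- **[6, Proposition 3.3].** If $\Xi$ takes finitely many values and $\Xi\le_{\rm cx}(1-\varepsilon)Z$ for some $\varepsilon\in(0,1)$, then $\Xi$ can be coupled with a standard normal vector $M$ such that $\mathbb E[M\,|\,\Xi]=\Xi$ and each conditional law of $M$ given $\Xi$ has a log-concave density with respect to $\mathcal N(0,I)$.
- **Caffarelli's contraction theorem [2].** Every distribution with a log-concave density with respect to $\mathcal N(0,I)$ is the image of $\mathcal N(0,I)$ under a $1$-Lipschitz map.

**Lemma A.1 (Gaussian completion).** *If $\Xi\le_{\rm cx}\sqrt\beta\,Z$, then $\Xi$ can be realized together with a vector $M\sim\mathcal N(0,\beta I)$ and a random matrix $0\preceq U\preceq\beta I$ such that*
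$$\mathbb E\big[\exp\big(it^\top(M-\Xi)+\tfrac12t^\top Ut\big)\,\big|\,\Xi\big]=1\qquad\forall t.$$

*Proof of Lemma A.1.* The case $\beta=0$ is trivial, and otherwise we may rescale to $\beta=1$.

Suppose first that $\Xi$ satisfies the hypothesis of [6, Proposition 3.3]. Given $\Xi=\xi$, we can realize $M$ as $\Psi_\xi(B_1)$, where $\Psi_\xi$ is $1$-Lipschitz and $B$ is a Brownian motion independent of $\Xi$. By Itô's formula, $M-\xi=\int_0^1\Gamma_\tau\,\mathrm dB_\tau$, where $\Gamma_\tau=\mathbb E[\nabla\Psi_\xi(B_1)\,|\,B_\tau]$ has norm at most $1$. Set $U=\int_0^1\Gamma_\tau\Gamma_\tau^\top\,\mathrm d\tau$. The stochastic exponential of $i\int t^\top\Gamma_\tau\,\mathrm dB_\tau$ is bounded and is therefore a martingale. Its terminal value is $\exp(it^\top(M-\xi)+\frac12t^\top Ut)$, which proves the identity.

In general, take increasing finite $\sigma$-fields $\mathcal G_k$ that generate $\sigma(\Xi)$, and set $\Xi_k=(1-1/k)\,\mathbb E[\Xi\,|\,\mathcal G_k]$ for $k\ge2$. Then $\Xi_k\le_{\rm cx}(1-1/k)Z$ and $\Xi_k\to\Xi$ almost surely. The corresponding triples $(\Xi_k,M_k,U_k)$ are tight. For all $t$ and all bounded continuous $\phi$, they satisfy
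$$\mathbb E\big[\phi(\Xi_k)\exp\big(it^\top(M_k-\Xi_k)+\tfrac12t^\top U_kt\big)\big]=\mathbb E\,\phi(\Xi_k).$$
The integrand is bounded and continuous on $\{0\preceq U\preceq I\}$, so the identity passes to any weak limit point. ∎
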